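# OFF-POLICY CORRECTION ON A SHARED BATCH MAKES SEQUENTIAL MULTI-AGENT POLICY OPTIMIZATION RISK-SEEKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential trust region methods update $n$ cooperating agents one after another from a single batch, which they reweight by the policy ratios of the agents already updated. Their guarantees treat these ratios as independent of the batch, although they were fitted to it. We determine what such a sweep computes when a large team has many more effective parameters than the batch has episodes. For arbitrary dynamics and every bounded Lipschitz reweighting rule, the ratio attached to an episode is asymptotically a function of that episode alone. It can stay far from one while the joint policy barely moves. With clipped ratios and a random order, the sweep follows the policy gradient with each advantage $A$ replaced by a convex function, equal to $-\log(1-\lambda A)/\lambda$ on the unclipped range. We derive the resulting change in return, which can be negative. On an explicit game, the corrected method needs $\Omega(n)$ episodes under every schedule of small steps and batch sizes, and it can converge almost surely to the worst policy. Without correction, the number of episodes needed is independent of $n$. Finally, cross-fitting removes the distortion. In a basic model it lowers the batch size needed to estimate the intended correction from order $n$ to the optimal order $\sqrt n$.

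## 1 INTRODUCTION

Trust region methods (Kakade & Langford, 2002; Schulman et al., 2015; 2017) owe much of their appeal to monotonic improvement guarantees. In cooperative multi-agent reinforcement learning (MARL), they update the agents either simultaneously (Yu et al., 2022) or sequentially (Kuba et al., 2021; Wang et al., 2023). A sequential method lets each agent respond to the changes made before it. Collecting new data for every agent would be expensive, so the old batch is reweighted by the ratio between the new and old policies of the preceding agents.

OPSPO (Anonymous, n.d.) takes this approach furthest. It corrects the state distribution, the advantages and the clip range, with the aim of matching single-agent sample efficiency. Its improvement bound has the single-agent form, up to estimation errors. Like earlier bounds, however, it concerns a population surrogate. In the algorithm, the preceding agents were trained on the very episodes that their ratios now reweight.

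We show that this dependence changes the objective. Each agent raises the probability of its own actions in the episodes that went well. On a fresh episode, these changes have unrelated signs and largely cancel across the team. On an episode in the batch, they add up. Later agents therefore see a batch in which the lucky episodes count more.

Our contributions are as follows. (i) We identify the ratios, the update and the change in return produced by a sweep, for general dynamics and reweighting rules (Theorems 1 and 2). (ii) We give a cross-fitted sweep without this distortion, and prove a matching lower bound for estimating the correction (Theorems 3 and 4). (iii) We prove that correction on a shared batch can multiply the sample complexity by a factor of order $n$ (Theorem 5). Tab. 1 summarizes the results.

Sec. 2 sets up the problem and Sec. 3 analyzes one sweep. Sec. 4 analyzes complete training runs. Sec. 5 discusses earlier work and Sec. 6 concludes. All proofs are in Appendix A.

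Table 1: Three ways to use $N$ episodes with step size $\eta$. The gain column assumes unbiased advantages, and $\Gamma$ is defined in Eq. 7. The error column refers to the model of Sec. 3.1 with $\sqrt n\le N\le n$.

| Update | Expected gain, leading order | Worst-case error in the correction | Episodes needed in Sec. 4 |
|---|---|---|---|
| No correction | $\eta\lvert\nabla J\rvert^2$ | $\Theta(1)$ | $O(1)$ |
| Shared-batch sweep | $\eta\langle\nabla J,\Gamma\rangle$, of either sign | $\Omega(n/N)$ | $\Omega(n)$ |
| Cross-fitted sweep | $\eta\lvert\nabla J\rvert^2$ | $\Theta(\sqrt n/N)$, optimal | $O(1)$ |

## 2 BACKGROUND

### 2.1 MARL PROBLEM FORMULATION AND NOTATIONS

A team of $n\ge2$ agents plays episodes $\tau$ of $H$ steps. At step $h$, agent $i$ observes $o_h^i$, which may be a global state or a private history. It draws $a_h^i\sim\pi^i_{\theta^i}(\cdot|o_h^i)$, independently of the other agents given the past. The state space and the dynamics are arbitrary. The team receives a return $R\in[-1,1]$, and $J(\theta)=\mathbb E_\theta R$. The agents have separate parameters, $P\ge n$ in total. We write $|\cdot|$ for the Euclidean norm.

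Fix the current parameter $\theta$. The policies have positive densities, and the scores $\psi_h^i=\nabla\log\pi^i_{\theta^i}(a_h^i|o_h^i)$ have conditional mean zero. Let $\Psi^i(\tau)$ be the matrix with rows $\psi_1^i,\dots,\psi_H^i$. For a displacement $v=(v^1,\dots,v^n)$, define vectors $\ell^i,z^i\in\mathbb R^H$ by

$$\ell_h^i(\tau,v^i)=\log\frac{\pi^i_{\theta^i+v^i}(a_h^i|o_h^i)}{\pi^i_{\theta^i}(a_h^i|o_h^i)},\qquad z^i(\tau,v)=\sum_{j\le i}\ell^j(\tau,v^j).\tag{1}$$

Thus $\exp(z_h^i)$ is the joint ratio at step $h$ after $i$ agents have moved.

**Assumption 1.** *There are $d\ge1$ and positive semidefinite matrices $F^i(\tau)$ such that, for all $u$,*

$$|\Psi^iu|^2\le u^\top F^iu,\qquad|\ell^i(\tau,u)-\Psi^iu|\le u^\top F^iu,\qquad\mathbb EF^i\preceq\mathrm{Id},\qquad\operatorname{tr}F^i\le d.$$

The third condition only fixes the units of $\theta$, and $d$ is then an effective dimension per agent. A softmax-linear policy with bounded feature matrix $\Phi(o)$ admits $F^i=2\sum_h\Phi(o_h^i)^\top\Phi(o_h^i)$. Any policy whose logarithm has bounded first and second derivatives admits a multiple of the identity. Assumption 1 is in force throughout Sec. 3. The next assumption is needed only for statements about the return.

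**Assumption 2.** *For $|u|\le1$, we have $|\exp\ell_h^i(\tau,u)-1-\psi_h^i\cdot u-u^\top B_h^iu|\le L|u|^3$. Here $|\psi_h^i|\le L$, and the matrices $B_h^i=B^i(o_h^i,a_h^i)$ have conditional mean zero and Frobenius norm at most $L$.*

### 2.2 SEQUENTIAL TRUST REGION POLICY OPTIMIZATION

**Weight Rules** Before agent $i$ moves, the gradient of its surrogate is a weighted sum of its scores. We call $W(\tau,z)\in\mathbb R^H$ a *weight rule* if $|W|\le L$ and $W$ is $L$-Lipschitz in $z$. The main example is the *clip rule*

$$W_h(\tau,z)=\operatorname{clip}(e^{z_h},1-\epsilon,1+\epsilon)\,\hat A_h(\tau),\qquad0<\epsilon\le\tfrac12,\tag{2}$$

where $\hat A_h$ is a bounded advantage estimate. A2PO and OPSPO clip the preceding agents' ratio in this way. V-trace advantages with a fixed critic (Espeholt et al., 2018) also give weight rules, as do truncated products of ratios used as state weights. HAPPO gives one once its ratio is truncated at any fixed level.

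**The Shared-Batch Sweep** Draw independent episodes $\tau_1,\dots,\tau_N$ under $\theta$. For $i=1,\dots,n$, move agent $i$ by

$$\Delta^i=\frac\eta N\sum_{k=1}^N\Psi^i(\tau_k)^\top W\big(\tau_k,z^{i-1}(\tau_k,\Delta)\big)+\rho^i,\qquad|\rho^i|\le L\eta|\Delta^i|.\tag{3}$$

A single gradient step has $\rho^i=0$. The slack also covers several full-batch epochs on the clipped surrogate with small total step $\eta$, provided the log-policy has bounded first and second derivatives. In that case the agent's own clip is inactive and its surrogate has a Lipschitz gradient.

The average in Eq. 3 is meant to estimate $G^i(\Delta)$, where

$$G^i(v)=\mathbb E\big[\Psi^i(\tau)^\top W(\tau,z^{i-1}(\tau,v))\big].\tag{4}$$

The vector $G(0)$ is the uncorrected direction. It equals $\nabla J$ when the advantages are unbiased.

## 3 WHAT A SHARED-BATCH SWEEP OPTIMIZES

Sec. 3.1 exhibits the effect in a simple model. Sec. 3.2 gives the general result, and Sec. 3.3 gives a remedy.

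### 3.1 THE CORRECTION IN A BINARY MODEL

In the *binary model*, $H=1$, the actions are $a^i=\pm1$, and $\pi^i_{\theta^i}(a)\propto e^{\theta^ia}$ with $\theta=0$. The law of $R$ given the actions is arbitrary. Then $\psi^i=a^i$, and both assumptions hold with $d=1$. We use the clip rule with $\hat A=R$ and $\rho^i=0$.

With exact expectations, the last agent would move by $\eta\,\mathbb E[Ra^n]+\eta^2\mathcal C+O(\eta^3)$, where

$$\mathcal C=\sum_{j<n}\mathbb E[Ra^na^j]\,\mathbb E[Ra^j].\tag{5}$$

This is the response to teammates that sequential updating is designed to capture. Bessel's inequality gives $|\mathcal C|\le1/2$.

**Proposition 1.** *Fix $n$ and $N$. As $\eta\to0$, the shared-batch sweep gives $\Delta^n=\frac\eta N\sum_kR_ka_k^n+\eta^2\hat{\mathcal C}+O(\eta^3)$, where*

$$\mathbb E\hat{\mathcal C}=\Big(1-\frac1N\Big)\mathcal C+\frac{n-1}N\,\mathbb E[R^2a^n].$$

The proof is in Appendix A.2. The last term is proportional to the gradient of the second moment of the return. Suppose $R$ is a fair sign when $a^n=1$ and zero otherwise. Then $\mathcal C=0$, but $\mathbb E\hat{\mathcal C}=(n-1)/(2N)$. For $N<n-1$, this bias exceeds the largest error that omitting the correction could cause.

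### 3.2 THE IMPLICIT OBJECTIVE

The bias feeds back into the weights as the sweep proceeds. Its strength is governed by $\kappa$, and our error terms by $\delta$:

$$\kappa=\frac{\eta nd}N,\qquad\Lambda=\log(2Pd),\qquad\zeta=\eta+\frac1n,\qquad\delta=\Lambda^2\zeta^{1/12}.$$

Fix any $\kappa_0$. Constants $C,c>0$ depend only on $H$, $L$ and $\kappa_0$. Theorems 1–3 and Corollary 1 assume that $\kappa\le\kappa_0$ and $\delta\le c$. When $\kappa$ is held constant, $\delta\to0$ as soon as $n$ and $nd/N$ grow faster than a fixed power of $\Lambda$. In particular, the batch size may tend to infinity while the step size tends to zero.

**Self-Influence** For a single episode $\tau$, let $y(t;\tau)\in\mathbb R^H$, $0\le t\le n$, solve

$$\dot y_h(t)=\frac\eta N\,\big|\psi_h^{\lceil t\rceil}\big|^2\,W_h(\tau,y(t)),\qquad y(0)=0.\tag{6}$$

This equation involves no other episode. Define

$$\Delta_\circ^i=\frac\eta N\sum_k\Psi^i(\tau_k)^\top W\big(\tau_k,y(i-1;\tau_k)\big),\qquad\Gamma=\mathbb E\Delta_\circ/\eta.\tag{7}$$

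The update $\Delta_\circ$ is simultaneous. It is an ordinary policy gradient step with reshaped advantages.

**Theorem 1 (Each Episode Sets Its Own Weight).** *For every environment and every weight rule, the sweep in Eq. 3 satisfies the following.*

*(a) There is almost nothing to correct:*
$$\mathbb E|\Delta|^2\le C\Lambda\eta,\qquad\mathbb E|G(\Delta)-G(0)|\le C\delta.$$

*(b) The ratios on the batch follow Eq. 6. For every $i$,*
$$\mathbb E\,\frac1N\sum_k\big|z^i(\tau_k,\Delta)-y(i;\tau_k)\big|\le C\Lambda^2\zeta^{1/3}.$$

*(c) For every fixed unit vector $g\in\mathbb R^P$, we have $\mathbb E|\langle g,\Delta-\Delta_\circ\rangle|\le C\eta\delta$. In particular, $|\mathbb E\Delta/\eta-\Gamma|\le C\delta$.*

The proof is in Appendix A.3. By Assumption 1, the KL divergence between the old and new episode laws is at most $\sqrt H|\Delta|^2$. So the whole team stays in a vanishing trust region, and the ratios on fresh episodes tend to one. The ratios on the batch instead approach $e^y$.

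For the clip rule, Eq. 6 has a closed-form solution. With the convention $1/0=\infty$, put

$$\varphi(x)=\operatorname{clip}\Big(\frac1{(1-x)_+},1-\epsilon,1+\epsilon\Big),\qquad u_\lambda(A)=\int_0^A\varphi(\lambda x)\,dx,\qquad\lambda_h^i=\frac\eta N\sum_{j\le i}|\psi_h^j|^2.$$

**Corollary 1 (Risk-Seeking).** *For the clip rule,*
$$\Gamma^i=\mathbb E\sum_h\varphi(\lambda_h^{i-1}\hat A_h)\,\hat A_h\,\psi_h^i.$$
*If the order is uniformly random and independent of the batch, then $|\mathbb E\Delta/\eta-\bar\Gamma|\le C\delta$, where*
$$\bar\Gamma^i=\mathbb E\sum_hu_{\lambda_h^n}(\hat A_h)\,\psi_h^i.\tag{8}$$

Since $\varphi$ is nondecreasing, $u_\lambda$ is convex. On the unclipped range,

$$u_\lambda(A)=-\frac1\lambda\log(1-\lambda A)=A+\frac\lambda2A^2+\cdots,$$

and $u_\lambda(A)\to A+\epsilon|A|$ as $\lambda\to\infty$. The sweep thus rewards actions whose outcomes are dispersed.

**Theorem 2 (Joint Improvement Formula).** *Under Assumption 2,*
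$$\big|\mathbb EJ(\theta+\Delta)-J(\theta)-\eta\langle\nabla J,\Gamma\rangle\big|\le C\eta\delta.\tag{9}$$

Both proofs are in Appendix A.4.

**Failure of Monotonic Improvement** Eq. 9 shows that improvement can fail at every fixed $\kappa>0$. In the binary model, let $R=r_0>0$ when $a^n=1$, and let $R$ be a fair sign otherwise. With $\lambda=\kappa(n-1)/n$,

$$\langle\nabla J,\Gamma\rangle=\frac{r_0}2\Big(\frac{r_0\varphi(\lambda r_0)}2-\frac{\varphi(\lambda)-\varphi(-\lambda)}4\Big).$$

This is negative for small $r_0$, uniformly in $n$. The population bounds of HAPPO, A2PO and OPSPO are not contradicted. The sampled sweep is not ascending their surrogates.

### 3.3 THE CROSS-FITTED ALGORITHM

Proposition 1 uses only that the weight is $(1+z)R+O(z^2)$ near $z=0$. So the bias cannot be removed by changing how large ratios are clipped. We instead prevent an episode from influencing its own ratio.

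**Algorithm 1 (Cross-Fitted Sweep, $N$ even)**

1. Split the batch into two equal halves.
2. On each half, compute the pilot step $V^i=\frac{2\eta}N\sum_k\Psi^i(\tau_k)^\top W(\tau_k,0)$ for all $i$.
3. Let $V_{(k)}$ be the pilot from the half that does not contain $\tau_k$. Set
$$\Delta^i=\frac\eta N\sum_{k=1}^N\Psi^i(\tau_k)^\top W\big(\tau_k,z^{i-1}(\tau_k,V_{(k)})\big).$$

Every agent still uses every episode. Apart from a prefix sum of log-ratios, the agents can be processed in parallel.

**Theorem 3 (No Distortion).** *Algorithm 1 satisfies $|\mathbb E\Delta/\eta-G(0)|\le C\Lambda\sqrt\eta$. Under Assumption 2, it satisfies Eq. 9 with $G(0)$ in place of $\Gamma$.*

Omitting the correction would achieve this too. The next theorem shows that Algorithm 1 also retains the intended correction, as accurately as the data allow.

**Theorem 4 (Optimal Batch Size).** *Consider the binary model with $n\ge5$ and even $N\le n$. In Algorithm 1, the coefficient of $\eta^2$ in $\Delta^n$ is an unbiased estimate of $\mathcal C$, with root mean square error at most $3\sqrt n/N$. Conversely, every estimator based on the batch has expected absolute error at least $c\min(1,\sqrt n/N)$ on some game, where $c>0$ is absolute.*

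The proofs are in Appendix A.5. In this model, the correction cannot be estimated at all when $N\ll\sqrt n$. When $\sqrt n\ll N\ll n$, cross-fitting estimates it consistently, while the worst-case bias of the shared-batch sweep diverges.

## 4 COMPLETE TRAINING RUNS ON AN EXPLICIT GAME

One could make $\kappa$ small by shrinking the step or enlarging the batch. We now show that any such tuning costs a factor of order $n$.

**The Game** There is one step. Agent $n$ plays *safe* with probability $p=1/(1+e^{-\theta^n})$ and *risky* otherwise. The reward is $\epsilon/4$ for safe and a fair sign for risky. The other agents have Gaussian policies $\mathcal N(\theta^j,1)$ and do not affect the reward. Thus $J=p\epsilon/4$. Training starts at $p=1/2$, so the available gain is $\epsilon/8$.

We iterate Eq. 3 with $\rho^i=0$ and the clip rule, drawing a fresh batch for each sweep. The advantage is $\hat A=R-b$, where $b\in[0,\epsilon/4]$ is chosen before the batch. This includes the exact critic. Either agent $n$ is updated last, or each sweep uses a uniformly random order.

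**Theorem 5 (Correction Costs a Factor of $n$).** *There is an absolute constant $\kappa_1$ with the following properties.*

*(a) Let the steps $\eta_t\le\epsilon/16$ and batch sizes $N_t$ be chosen in any way from the past. When training stops after at most $K$ episodes, the expected gain is at most $\frac\epsilon8\cdot\frac{\kappa_1K}n$.*

*(b) For constant $\eta\le\epsilon/16$ and $N$ with $\eta n/N\ge\kappa_1$, we have $p_t\to0$ almost surely. The team converges to the worst policy.*

*(c) With no correction, or with Algorithm 1, take $N=2$ and $\eta=\epsilon/64$. Then for every $n$ and $T$,*
$$\frac1T\sum_{t<T}\mathbb E\big[\sup J-J(\theta_t)\big]\le\frac8{\sqrt T}.$$

The proof is in Appendix A.6 and does not use Theorem 1. For large enough teams, part (b) applies with arbitrarily small steps and arbitrarily large batches.

## 5 RELATED WORK

Kuba et al. (2021) introduced the reweighted sequential estimator and justified it for fixed preceding policies. Wang et al. (2023) added an advantage correction, and OPSPO added further corrections. OPSPO also notes that joint ratios tend to leave the clip range and attributes this to off-policyness. Theorem 1 identifies a second cause, which operates even when off-policyness vanishes.

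Recent analyses of these ratios address their variance (Le & Ta, 2026; Zhao & Li, 2026). That difficulty disappears as the joint policy change tends to zero, whereas the bias studied here remains. At the population level, sequential and simultaneous updates agree to first order in the step size (*A Unified Perspective*, 2026). Theorem 1 shows that their sampled versions differ at first order when $\kappa$ is held fixed. Methods that collect new data for each agent (Xie et al., 2026) avoid the dependence, at the price of $n$ batches per sweep.

The closest idea is *propensity overfitting* (Swaminathan & Joachims, 2015): a policy trained on an importance-weighted objective can exploit the weights of the logged samples. We derive the limit of this effect in a sequential sweep, the update it induces, and its cost. Proposition 1 is an instance of own-observation bias, and cross-fitting is the standard remedy (Chernozhukov et al., 2018; Newey & Robins, 2018). Adaptive reuse of data in general is studied by Dwork et al. (2015). The square-root threshold in Theorem 4 and its mixture proof follow the theory of quadratic functionals (Ingster & Suslina, 2003; Kong & Valiant, 2018). Lemma 3 uses the classical dyadic argument of Rademacher and Menshov.

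The transformation $A+\epsilon|A|$ is applied deliberately in risk-sensitive learning (Mihatsch & Neuneier, 2002) and in hysteretic learning for teams (Matignon et al., 2007). Corollary 1 shows that sequential correction can introduce it unintentionally.

## 6 CONCLUSION

When a large team has many more effective parameters than episodes, correcting for the preceding agents on a shared batch amounts to reshaping the advantages. With clipped ratios the reshaping is risk-seeking, can reverse the direction of learning, and can cost a factor of order $n$ in samples. Cross-fitting removes it.

Our analysis does not cover shared parameters, adaptive optimizers, or critics and state ratios refitted during the sweep. The exponents in Theorem 1 are not optimized, and we report no experiments. Optimism often helps teams coordinate, so it would be useful to test whether this effect explains part of the empirical success of sequential methods.

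## REFERENCES

Anonymous. Efficient sequential policy optimization via off-policy correction in multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

*A Unified Perspective on Cooperative Multi-Agent Reinforcement Learning.* arXiv:2612.35016, 2026.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

C. Dwork et al. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

L. Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

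J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.

B. G. Le and V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Matignon, G. Laurent, and N. Le Fort-Piat. Hysteretic Q-learning: An algorithm for decentralized reinforcement learning in cooperative multi-agent teams. *IROS*, 2007.

O. Mihatsch and R. Neuneier. Risk-sensitive reinforcement learning. *Machine Learning*, 2002.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Schulman et al. Trust region policy optimization. *ICML*, 2015.

J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

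A. Swaminathan and T. Joachims. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

X. Wang et al. Order matters: Agent-by-agent policy optimization. arXiv:2302.06205, 2023.

Y. Xie, Y. Xu, Y. Fan, and B. Liu. SAT: Sequential agent tuning for coordinator free plug and play multi-LLM training with monotonic improvement guarantees. arXiv:2605.05216, 2026.

C. Yu et al. The surprising effectiveness of PPO in cooperative multi-agent games. *NeurIPS*, 2022.

Z. Zhao and S. Li. Aggregate in the advantage, not the ratio: A canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924, 2026.

## A PROOFS

### A.1 USEFUL LEMMAS

For an interval $I$ of agents, let $\Psi_I$ be the matrices $\Psi^i$, $i\in I$, placed side by side. Let $v_I$ be the corresponding part of a vector $v$. At each step, the scores of different agents are conditionally independent and centered. Assumption 1 therefore gives

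$$\mathbb E\Psi_I^\top\Psi_I\preceq\mathrm{Id},\qquad\|\Psi_I\|_F^2\le|I|d.\tag{10}$$

An *array* is a tuple $x=(x_1,\dots,x_N)$ of vectors in $\mathbb R^H$. We use the inner product $\langle x,x'\rangle_N=\frac1N\sum_kx_k\cdot x_k'$ and its norm $\|\cdot\|_N$. Write $\Psi_{I,k}=\Psi_I(\tau_k)$, and regard $\Psi_Iv$ as the array $(\Psi_{I,k}v)_k$. The adjoint of this map is $S_Ix=\frac1N\sum_k\Psi_{I,k}^\top x_k$.

**Lemma 1.** *Let $\mu_m=8(1+md\Lambda/N)$. There is an event $\mathcal E$ of probability at least $1-(nd)^{-5}$ on which, for all $I$ and $i$,*
$$\frac1N\sum_k\Psi_{I,k}^\top\Psi_{I,k}\preceq\mu_{|I|}\mathrm{Id},\qquad\frac1N\sum_kF^i(\tau_k)\preceq\mu_1\mathrm{Id}.$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Let $X_k$ be independent positive semidefinite matrices of dimension at most $P$, with $\|X_k\|\le r$ and $\|\sum\mathbb EX_k\|\le N$. Then $\Pr(\|\sum X_k\|\ge t)\le Pe^{-t/r}$ for $t\ge e^2N$.

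Take $r=md$ and $t=N\mu_m$. There are at most $2P^2$ inequalities, and each fails with probability at most $Pe^{-8\Lambda}$. ∎

We will often use that $\eta\mu_m=8(\eta+\kappa\Lambda m/n)\le C\Lambda m/n$ whenever $m/n\ge\eta$.

The next lemma bounds the interaction between different episodes. It is uniform in the weights, so they may depend on the batch.

**Lemma 2.** *For every interval $I$,*
$$\mathbb E\sup_{|w_1|,\dots,|w_N|\le1}\frac1{N^2}\sum_k\Big|\sum_{l\ne k}\Psi_{I,k}\Psi_{I,l}^\top w_l\Big|\le C\Big(1+\sqrt{|I|d/N}\Big).$$

*Proof.* Write $X_k=\Psi_{I,k}$, with rows $x_{kh}$, and put $D=|I|d$. Let $\Pi$ be the projection onto a fixed subspace $\mathcal V$, and let $\sigma_k$ be independent fair signs. Symmetrization and contraction (Ledoux & Talagrand, 1991), together with $\mathbb E|x_{kh}\cdot v|\le|v|$, give
$$\mathbb E\sup_{v\in\mathcal V,|v|\le1}\sum_k|x_{kh}\cdot v|\le N+2\,\mathbb E\Big|\sum_k\sigma_k\Pi x_{kh}\Big|.$$
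By Eq. 10, $\mathbb E|\Pi x_{kh}|^2\le\min(D,\dim\mathcal V)$. Summing over $h$,
$$\mathbb E\sup_{v\in\mathcal V,|v|\le1}\sum_k|X_kv|\le H\Big(N+2\sqrt{N\min(D,\dim\mathcal V)}\Big).\tag{11}$$

The sum in the lemma is the supremum of $\sum_{k\ne l}u_k^\top X_kX_l^\top w_l$ over $|u_k|\le1$. This double sum is four times the average, over uniformly random subsets $\mathcal A$, of its restriction to $k\in\mathcal A$, $l\notin\mathcal A$.

Fix $\mathcal A$ and condition on the episodes outside it. For all weights, the vector $\sum_{l\notin\mathcal A}X_l^\top w_l$ lies in one subspace of dimension at most $NH$. Its norm is at most $M=\sup_{|v|\le1}\sum_{l\notin\mathcal A}|X_lv|$. By Eq. 11, the conditional expectation of the restricted supremum is at most $CNM$. Applying Eq. 11 to the whole space gives $\mathbb EM\le C(N+\sqrt{ND})$. ∎

**Dyadic Decomposition** Cut the agents into consecutive blocks of length $m$, the last possibly shorter. Let $a(i)$ be the index just before the block containing $i$. Halve each block recursively down to single agents. A *node* is an interval $(a,a'']$ together with its split into $(a,a']$ and $(a',a'']$. For any sequence $x^0,\dots,x^n$, telescoping gives

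$$x^{i-1}-x^{a(i)}=\sum_{\text{nodes with }i\in(a',a'']}(x^{a'}-x^a).\tag{12}$$

There are at most $\lceil\log_2m\rceil\le C\Lambda$ depths. The nodes at depth $t$ are disjoint and have length at most $m_t=\lceil m/2^t\rceil$, and $\sum_tm_t\le4m$.

**Lemma 3.** *Let $x^0,\dots,x^n$ be random arrays, which may depend on the batch. Suppose that $\sum\mathbb E\|x^{a'}-x^a\|_N^2\le\sigma^2$ for every family of disjoint intervals $(a,a']$ of length at most $m$. Then for every fixed unit vector $g$,*
$$\mathbb E\Big|\sum_i\langle\Psi^ig^i,x^{i-1}-x^{a(i)}\rangle_N\Big|\le C\Lambda\sigma.$$

*Proof.* By Eq. 12, the sum equals $\sum_{\text{nodes}}\langle\Psi_Ig_I,x^{a'}-x^a\rangle_N$ with $I=(a',a'']$. Eq. 10 gives $\mathbb E\|\Psi_Ig_I\|_N^2\le|g_I|^2$. By Cauchy–Schwarz, each depth contributes at most $\sigma$. ∎

**Lemma 4.** *Suppose Assumption 2 holds and $\eta\le1$. Let $\Delta$ be a random vector with $\mathbb E|\Delta|^4\le C(\Lambda\eta)^2$ and $\mathbb E|\langle g,\Delta\rangle|\le C\Lambda^2\eta$ for all unit $g$. Then*
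$$|\mathbb EJ(\theta+\Delta)-J(\theta)-\langle\nabla J,\mathbb E\Delta\rangle|\le C\Lambda^{3/2}\eta^{7/6}.$$

*Proof.* Order the pairs $\alpha=(h,i)$ lexicographically, and write $i(\alpha)=i$. For a $P\times P$ matrix $\Sigma$ with blocks $\Sigma_{ij}$, define the linear functional
$$Q(\Sigma)=\mathbb E\Big[R\Big(\sum_\alpha\langle B_\alpha,\Sigma_{i(\alpha)i(\alpha)}\rangle+\sum_\beta\psi_\beta\cdot\sum_{\alpha<\beta}\Sigma_{i(\beta)i(\alpha)}\psi_\alpha\Big)\Big].$$
All three sums are sums of martingale differences. Orthogonality, applied first to the outer sums and then to the inner one, gives $|Q(\Sigma)|\le C\|\Sigma\|_F$. Also $|\nabla J|\le C$, by Eq. 10.

Fix $v$ with $|v|\le c$, and put $x_\alpha=\exp\ell_h^i(\tau,v^i)-1$. These are martingale differences bounded by $C|v^i|$. The likelihood ratio of an episode is $\prod_\alpha(1+x_\alpha)=\sum_ke_k(x)$, where $e_k$ is the elementary symmetric polynomial. Since $e_k(x)=\sum_\beta x_\beta e_{k-1}(x_{<\beta})$, orthogonality and induction give $\mathbb Ee_k^2\le(C|v|^2)^k$. So the terms with $k\ge3$ contribute $O(|v|^3)$ in $L^2$.

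The differences $x_\alpha-\psi_\alpha\cdot v^i$ are martingale differences bounded by $C|v^i|^2$. Replacing each $x_\alpha$ by $\psi_\alpha\cdot v^i$ therefore changes $e_2$ by $O(|v|^3)$ in $L^2$. Applying Assumption 2 to $e_1$, we obtain
$$|J(\theta+v)-J(\theta)-\langle\nabla J,v\rangle-Q(vv^\top)|\le C|v|^3.$$
This also holds for $|v|>c$, by the bounds on $J$, $\nabla J$ and $Q$.

Now let $\Sigma=\mathbb E\Delta\Delta^\top$, so that $\operatorname{tr}\Sigma\le C\Lambda\eta$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, with $X=\langle g,\Delta\rangle$, gives $\|\Sigma\|\le C\Lambda^2\eta^{4/3}$. Hence
$$\|\Sigma\|_F\le(\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}\le C\Lambda^{3/2}\eta^{7/6}.$$
Finally, $\mathbb E|\Delta|^3\le C(\Lambda\eta)^{3/2}$. ∎

### A.2 PROOF OF PROPOSITION 1

For small $\eta$ the clip is inactive. We have $\Delta^j=\frac\eta N\sum_lR_la_l^j+O(\eta^2)$ and $z^{n-1}(\tau_k,\Delta)=\sum_{j<n}\Delta^ja_k^j+O(\eta^2)$. Substituting into Eq. 3 gives
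$$\hat{\mathcal C}=\frac1{N^2}\sum_{k,l}\sum_{j<n}(R_ka_k^na_k^j)(R_la_l^j).$$
Each pair $k\ne l$ has mean $\mathcal C$. Each pair $k=l$ has mean $(n-1)\mathbb E[R^2a^n]$. ∎

### A.3 PROOF OF THEOREM 1

Write $z_k^i=z^i(\tau_k,\Delta)$, $w_k^i=W(\tau_k,z_k^i)$ and $y_k^i=y(i;\tau_k)$. We always have $|\Delta^i|\le2\eta L\sqrt d$, and hence $|z_k^i|\le Cnd^2$. The complement of $\mathcal E$ therefore contributes less than the stated bound to each expectation below.

**Step 1: increments of the weights.** For $I=(a,a']$, Assumption 1 gives
$$z_k^{a'}-z_k^a=\Psi_{I,k}\Delta_I+q_k,\qquad|q_k|\le\sum_{i\in I}(\Delta^i)^\top F^i(\tau_k)\Delta^i.\tag{13}$$
Thus $|w_k^{a'}-w_k^a|\le L|\Psi_{I,k}\Delta_I|+L\min(2,|q_k|)$, and $\min(2,|q_k|)^2\le2|q_k|$. On $\mathcal E$ it follows that
$$\frac1N\sum_k|q_k|\le\mu_1|\Delta_I|^2,\qquad\|w^{a'}-w^a\|_N\le3L\sqrt{\mu_{|I|}}\,|\Delta_I|.\tag{14}$$

**Step 2: freezing the weights within a block.** Put $s=\zeta^{1/3}$ and use blocks of length $m=\lceil ns\rceil\le2ns$. There are at most $2/s$ blocks, and $\eta\mu_m\le C\Lambda s$. For a block $I=(a,a']$, let
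$$E_I=\Delta_I-\eta S_Iw^a.$$
By Eqs. 3 and 12, $E_I$ is $\rho_I$ plus one term for each node in the block. That term is $\eta S_{I'}$ applied to the increment of $w$ over the node's left half, where $I'$ is its right half.

Terms at the same depth $t$ have disjoint supports. By Lemma 1 and Eq. 14, their sum has norm at most $3L\eta\mu_{m_t}|\Delta_I|$ on $\mathcal E$. Summing over depths,
$$|E_I|\le C\Lambda(\eta+m/n)|\Delta_I|\le C\Lambda s|\Delta_I|.\tag{15}$$
Since $\Lambda s\le\delta\le c$, we may assume that the last factor $C\Lambda s$ is at most $1/2$. So on $\mathcal E$,
$$|\Delta_I|\le2\eta L\sqrt{\mu_m},\qquad|\Delta|^2\le\frac2s\cdot4\eta^2L^2\mu_m\le C\Lambda\eta.\tag{16}$$
This gives $\mathbb E|\Delta|^4\le C(\Lambda\eta)^2$ and the first bound in (a).

For a deterministic $v$ and a fresh episode, the calculation of Step 1 and Eq. 10 give
$$\mathbb E|W(\tau,z^{a'}(\tau,v))-W(\tau,z^a(\tau,v))|^2\le6L^2|v_{(a,a']}|^2.$$
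Lemma 3, with one episode and $m=n$, then gives for every unit $g$
$$\mathbb E\Big|\sum_i(\Psi^ig^i)\cdot\big(W(\tau,z^{i-1}(\tau,v))-W(\tau,0)\big)\Big|\le C\Lambda|v|.\tag{17}$$
Hence $|G(v)-G(0)|\le C\Lambda|v|$, which completes (a).

**Step 3: only self-influence remains.** For a block $I=(a,a']$, let $D_k$ be the diagonal part of the $H\times H$ matrix $\Psi_{I,k}\Psi_{I,k}^\top$. Substituting $\Delta_I=\eta S_Iw^a+E_I$ into Eq. 13 gives
$$z_k^{a'}-z_k^a=\frac\eta ND_kw_k^a+r_{I,k},$$
where
$$r_{I,k}=\frac\eta N(\Psi_{I,k}\Psi_{I,k}^\top-D_k)w_k^a+\frac\eta N\sum_{l\ne k}\Psi_{I,k}\Psi_{I,l}^\top w_l^a+\Psi_{I,k}E_I+q_k.$$
We bound the norms of the four terms, averaged over $k$ and in expectation on $\mathcal E$. Recall that $\eta$ and $1/n$ are at most $s^3$.

1. For $h<h'$, the off-diagonal entry is $\sum_{i\in I}\psi_h^i\cdot\psi_{h'}^i$. Given the history before the actions at step $h'$, its terms are independent, centered and bounded by $d$. Since $|w_k^a|\le L$, the contribution is at most $C\eta d\sqrt m/N\le C\sqrt{s/n}\le Cs^2$.
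2. By Lemma 2, the second term contributes at most $C(\eta+\sqrt{\eta s})\le Cs^2$.
3. By Eqs. 15 and 16, the third contributes at most $\sqrt{\mu_m}\,|E_I|\le C\Lambda s\,\eta\mu_m\le C\Lambda^2s^2$.
4. By Eqs. 14 and 16, the fourth contributes at most $C(\eta\mu_m)^2\le C\Lambda^2s^2$.

Next, $\frac\eta N\|D_k\|\le Cs$, and $y$ moves by at most $Cs$ within a block. So Eq. 6 gives
$$y_k^{a'}-y_k^a=\frac\eta ND_kW(\tau_k,y_k^a)+O(s^2).$$
Subtracting,
$$|z_k^{a'}-y_k^{a'}|\le(1+Cs)|z_k^a-y_k^a|+|r_{I,k}|+Cs^2.$$
Iterating over at most $2/s$ blocks proves (b) at block endpoints. For $i$ inside a block, Eqs. 13, 14 and 16 give $\frac1N\sum_k|z_k^i-z_k^a|\le C\Lambda s$ on $\mathcal E$. Also $|y_k^i-y_k^a|\le Cs$. This proves (b) for all $i$.

**Step 4: the update.** Put $x_k^i=w_k^i-W(\tau_k,y_k^i)$. Then
$$\langle g,\Delta-\Delta_\circ\rangle=\eta\sum_i\langle\Psi^ig^i,x^{i-1}\rangle_N+\langle g,\rho\rangle.$$
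The last term has expected absolute value at most $L\eta\,\mathbb E|\Delta|\le C\eta\delta$.

Now use longer blocks, of length $m'=\lceil n\zeta^{1/6}\rceil$. For disjoint intervals of length at most $m'$, Eqs. 14 and 16 and the bound $|\dot y|\le C/n$ give
$$\sum\mathbb E\|x^{a'}-x^a\|_N^2\le C\mu_{m'}\Lambda\eta+Cm'/n\le C\Lambda^2\zeta^{1/6}.$$
By Lemma 3, replacing $x^{i-1}$ by $x^{a(i)}$ changes the sum over $i$ by at most $C\Lambda^2\zeta^{1/12}$ in expected absolute value.

By (b) and the boundedness of $W$, we have $\mathbb E\|x^a\|_N^2\le C\Lambda^2\zeta^{1/3}$. There are at most $2\zeta^{-1/6}$ blocks $I=(a,a']$, so
$$\mathbb E\Big|\sum_I\langle\Psi_Ig_I,x^a\rangle_N\Big|\le C\Lambda\zeta^{1/6}\sum_I|g_I|\le C\Lambda\zeta^{1/12}.$$
This proves the first claim in (c). The second follows by taking $g$ parallel to $\mathbb E(\Delta-\Delta_\circ)$. ∎

### A.4 PROOFS OF COROLLARY 1 AND THEOREM 2

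*Proof of Corollary 1.* For the clip rule, the coordinates of Eq. 6 decouple. We get $y_h(i)=Y(\lambda_h^i\hat A_h)$, where $Y'=\operatorname{clip}(e^Y,1-\epsilon,1+\epsilon)$ and $Y(0)=0$. The function $Y$ is increasing, and $e^{Y(x)}=1/(1-x)$ until the clip is reached. So the clipped value of $e^{Y(x)}$ is $\varphi(x)$, which gives the formula for $\Gamma$.

Theorem 1 holds for each fixed order, so it remains to average $\Gamma$ over orders. Generate the order from independent uniform times $t_j\in[0,1]$. Fix $\tau$ and $h$, and put $\nu_j=\frac\eta N|\psi_h^j|^2\le\kappa/n$. Agent $i$ uses the weight
$$\hat A_h\,\varphi\Big(\hat A_h\sum_{j\ne i}\nu_j1\{t_j<t_i\}\Big).$$
Let $t$ be another independent uniform time, and let $Z=\sum_j\nu_j1\{t_j<t\}$. Since $\varphi$ is Lipschitz, the weight averaged over orders is within $C/n$ of $f_h=\mathbb E_Z[\hat A_h\varphi(\hat A_hZ)]$. This quantity does not depend on $i$.

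Given $t$, the variable $Z$ has mean $t\lambda_h^n$ and variance at most $\kappa^2/n$. So $f_h$ is within $C/\sqrt n$ of
$$\hat A_h\int_0^1\varphi(t\lambda_h^n\hat A_h)\,dt=u_{\lambda_h^n}(\hat A_h).$$

By Eq. 10, $|\mathbb E\Psi_I^\top x|\le(\mathbb E|x|^2)^{1/2}$ for any random $x\in\mathbb R^H$. Apply this to the first error agent by agent, and to the second with $I$ the whole team. Each error has total norm at most $C/\sqrt n\le C\delta$. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $x=w$ and $m=n$. By Eqs. 14 and 16, we may take $\sigma=C\Lambda$. Since $\mathbb E|\langle\Psi_{(0,n]}g,w^0\rangle_N|\le L$, this gives $\mathbb E|\langle g,\Delta\rangle|\le C\Lambda^2\eta$. The fourth moment was bounded in Step 2. Lemma 4 and Theorem 1(c) now give Eq. 9. ∎

### A.5 PROOFS FOR THE CROSS-FITTED ALGORITHM

*Proof of Theorem 3.* An average of $N/2$ independent vectors of norm at most $M$ has fourth central moment at most $CM^4/N^2$. With $M=L\sqrt{nd}$ and $|G(0)|\le L$, each pilot satisfies
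$$\mathbb E|V|^4\le C\eta^4\big(1+(nd/N)^2\big)\le C\eta^2.$$

Given one pilot $V$, the summands from the other half are independent, have mean $G(V)$, and have norm at most $M$. Hence $\mathbb E\Delta=\eta\,\mathbb EG(V)$, and Eq. 17 gives the first claim.

The same conditioning, with $|G(V)|\le L+C\Lambda|V|$, gives $\mathbb E|\Delta|^4\le C\eta^2$. Eq. 17 also gives $\mathbb E|\langle g,\Delta\rangle|\le\eta(L+C\Lambda\,\mathbb E|V|)\le C\eta$. Lemma 4 gives the second claim. ∎

*Proof of Theorem 4.* For the upper bound, let $X$ be the mean of $(Ra^na^j)_{j<n}$ on one half, and let $Y$ be the mean of $(Ra^j)_{j<n}$ on the other. Expanding as in Appendix A.2, the coefficient of $\eta^2$ is the average of $X\cdot Y$ and its counterpart with the halves exchanged.

The vectors $X$ and $Y$ are independent, with means of norm at most 1 and covariances at most $(2/N)\mathrm{Id}$. So $\mathbb E[X\cdot Y]=\mathcal C$ and
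$$\operatorname{Var}(X\cdot Y)\le\frac{4n}{N^2}+\frac4N\le\frac{8n}{N^2}.$$

For the lower bound, put $m=n-1$ and $\beta^2=\min(1,\sqrt m/N)$. For $u\in\{\pm1\}^m$ and $\sigma=\pm1$, let $R\in\{\pm1\}$ satisfy
$$\mathbb E[R|a]=\beta\sin(T_u)\,1\{a^n=\sigma\},\qquad T_u=m^{-1/2}\sum_{j\le m}u_ja^j.$$
Direct calculation gives
$$\mathcal C=\sigma\,\frac{\beta^2}4\,m\sin^2(m^{-1/2})\cos^{2m-2}(m^{-1/2}),$$
so $\sigma\mathcal C\ge c\beta^2$.

Let $\mathbb P_\sigma$ be the law of the batch when $u$ is uniform. Let $\mathbb P_0$ be its law when $R$ is an independent fair sign. For independent uniform $u,u'$, put $q=u\cdot u'$ and $\gamma=\cos(2/\sqrt m)$. Then
$$1+\chi^2(\mathbb P_\sigma\|\mathbb P_0)=\mathbb E\Big(1+\frac{\beta^2}2f(q)\Big)^N,\qquad f(q)=\mathbb E_a[\sin T_u\sin T_{u'}]=\frac{\gamma^{(m-q)/2}-\gamma^{(m+q)/2}}2.$$
The function $f$ is odd, and $|f(q)|\le|q|(1-\gamma)/2\le|q|/m$. Since $q$ is a sum of $m$ fair signs,
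$$1+\chi^2\le\mathbb E\cosh\Big(\frac{N\beta^2q}{2m}\Big)\le\exp\Big(\frac{N^2\beta^4}{8m}\Big)\le e^{1/8}.$$
Therefore $D_{\mathrm{TV}}(\mathbb P_+,\mathbb P_-)\le\sqrt{e^{1/8}-1}<1/2$. On some game in this family, any given estimator misses the sign of $\mathcal C$ with probability at least $1/4$. ∎

### A.6 PROOF OF THEOREM 5

Consider one sweep, conditionally on the past. Put $\beta=\eta/N$ and $\kappa=n\beta$. We have $\eta\le1/32$ and $|\hat A|\le9/8$, and every weight has absolute value at most 2. On a risky episode, $|\hat A|\ge7/8$.

**Step 1: the ratios saturate.** Condition on the order, the rewards and the actions of agent $n$. The scores $x_1,\dots,x_N$ of a Gaussian agent are standard normal variables, independent of each other and of the current weights $w_k$. This agent moves by $\beta\sum_lw_lx_l$, which is centered normal with variance $v\le4\beta\eta$.

A move $u$ adds $ux_k-u^2/2$ to the log-ratio of episode $k$. This increment has conditional mean $\beta w_k-v/2$. Its conditional second moment is at most $6v+\frac32v^2\le8v\le\beta$. If episode $k$ is risky, the mean multiplied by $\operatorname{sign}\hat A_k$ is at least $\frac7{16}\beta-2\beta\eta\ge\frac38\beta$.

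Suppose that $m$ agents precede agent $n$, and let $z_k$ be their total log-ratio. For a risky episode, $z_k\operatorname{sign}\hat A_k$ is at least $3m\beta/8$ plus a martingale of variance at most $m\beta$. Chebyshev's inequality gives
$$\Pr(z_k\operatorname{sign}\hat A_k<1)\le\min\Big(1,\frac{16}{m\beta}\Big)\le\min\Big(1,\frac4{\sqrt{m\beta}}\Big).$$
Either $m=n-1$, or $m$ is uniform on $\{0,\dots,n-1\}$. In both cases, averaging over $m$ bounds this probability by $9/\sqrt\kappa$ when $\kappa\ge1$.

**Step 2: the drift is reversed.** Let $w_k$ now be the weight used by agent $n$. If $z_k\operatorname{sign}\hat A_k\ge1$, then $w_k=\hat A_k+\epsilon|\hat A_k|$. In every case, $w_k\ge\hat A_k-\epsilon|\hat A_k|$. On risky episodes, $\hat A$ has mean $-b$ and $|\hat A|$ has mean 1. So for $\kappa\ge\kappa_1:=162^2$,
$$\mathbb E[w_k|\text{risky}]\ge-b+\tfrac78\epsilon,\qquad\mathbb E[w_k|\text{safe}]\le(1+\epsilon)(\tfrac\epsilon4-b)\le-b+\tfrac38\epsilon.$$

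Agent $n$ moves by $D=\beta\sum_kw_k(1\{\text{episode }k\text{ is safe}\}-p)$. Hence
$$\mathbb ED\le-\tfrac12\eta\epsilon\,p(1-p),\qquad\mathbb ED^2\le4\eta^2p(1-p),\qquad|D|\le2\eta.$$
Let $O=p/(1-p)$ be the odds of playing safe. Using $e^D\le1+D+D^2$ and $\eta\le\epsilon/16$, we obtain
$$\mathbb E[O_{t+1}|\text{past}]\le O_t-\tfrac14\eta\epsilon\,p_t^2.\tag{18}$$

**Step 3: parts (a) and (b).** In the setting of (b), Eq. 18 gives $\sum_t\mathbb Ep_t^2<\infty$. So $p_t\to0$ almost surely.

For (a), a sweep with $\kappa<\kappa_1$ has $D\le2\eta<2\kappa_1N/n$. Let $K_t$ be the number of episodes used so far. Together with Eq. 18, this shows that $O_t\exp(-2\kappa_1K_t/n)$ is a supermartingale under every schedule. Training stops within $K$ sweeps, so optional stopping gives $\mathbb EO\le\exp(2\kappa_1K/n)$. The map $O\mapsto O/(1+O)$ is increasing and concave, so $\mathbb Ep\le\frac12+\frac{\kappa_1K}{2n}$. Since $J=p\epsilon/4$, part (a) follows.

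**Step 4: part (c).** Under either method, the factor multiplying $\hat A_k$ is at least $1/2$. It is independent of the reward and of agent $n$'s action in episode $k$. Thus $\mathbb ED\ge\eta\epsilon\,p(1-p)/8$, while the bounds on $\mathbb ED^2$ and $|D|$ are unchanged. With $\eta=\epsilon/64$, the calculation of Step 2 applied to $e^{-D}$ gives
$$\mathbb E[O_{t+1}^{-1}|\text{past}]\le O_t^{-1}-\frac{\epsilon^2}{1024}(1-p_t)^2.$$
So $\sum_t\mathbb E(1-p_t)^2\le1024/\epsilon^2$. The suboptimality is $\epsilon(1-p_t)/4$, and Cauchy–Schwarz gives (c). ∎
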